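# On the Direction of the Observation Closest to a Typical Point

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Take $n$ i.i.d. random vectors with an arbitrary distribution $\mu$ on $\mathbb R^d$, and let $\theta_n(x)$ be the unit vector pointing from $x$ to the closest of them. We prove that at $\mu$-almost every $x$ which is not an atom, the upper and lower local dimensions of $\mu$ lie within $C_d\limsup_n|E\theta_n(x)|^2$ of the same positive integer. The exponent 2 is best possible.

As an application, at almost every such $x$ the direction converges in distribution if and only if the rescaled closest observation has a limit distribution with nondegenerate modulus.

**Contents.**

1. Introduction
2. Local Dimension and the Mean Direction of the Closest Observation
3. Limit Distributions

Acknowledgement

References

*Keywords and phrases:* nearest neighbour, local dimension, tangent measure, multidimensional regular variation.

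## 1. Introduction.

Let $X_1,X_2,\dots$ be independent with distribution $\mu$ on $\mathbb R^d$, and let $x$ be a point of the support with $\mu\{x\}=0$. Write $X_n^*$ for the one among $X_1,\dots,X_n$ nearest to $x$ in Euclidean distance, ties being broken at random. With $\theta(z)=z/|z|$ and $\theta(0)=0$, put
$$\theta_n(x)=\theta(X_n^*-x),\qquad \varepsilon(x)=\limsup_{n\to\infty}|E\theta_n(x)|.\tag{1}$$

De Haan and Resnick (1979) showed that $X_n^*-x$ can be scaled to have a limit with nondegenerate modulus exactly when $\mu$ is regularly varying at $x$, and that distance and direction are then independent in the limit. At a prescribed point the direction need say nothing about the distance. Every distribution symmetric about $x$ has $\varepsilon(x)=0$, whatever its radial part.

In nearest neighbour methods, however, $x$ is usually drawn from $\mu$ too. Our question is: at a $\mu$-typical point, how much does the direction of the closest observation reveal about its distance?

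Section 2 shows that the mean direction alone confines the local dimension, which governs the rate at which the distance shrinks, to within $C_d\,\varepsilon(x)^2$ of an integer. Nothing is assumed about $\mu$. Two examples show that an error of this order occurs both below and above the integer.

The model for such a statement is Marstrand's (1964) theorem that a positive finite $\alpha$-dimensional density can exist almost everywhere only for integer $\alpha$. See Preiss (1987) and Pigati (2026) for its refinements. Measures whose balls have their centre of mass at or near the centre were studied by Mattila (1995b), Mattila and Preiss (1995), Jaye, Nazarov and Tolsa (2018) and Villa (2019), in connection with singular integrals and square functions of a prescribed dimension.

The closest quadratic bounds we know are one-sided. Mattila and Vuorinen (1990) bound from above the dimension of a set assumed to be nearly flat at all places and scales. On the line, the image of Lebesgue measure under a quasisymmetric map of dilatation $\kappa$ has dimension at least $1-\kappa^2$ (Prause, 2007; Prause and Smirnov, 2011). In our setting doubling, flatness and the integer itself must be deduced, and from an average which is much smoother than the average over a ball.

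Section 3 returns to limit distributions. At almost every non-atom, convergence of the first two moments of $\theta_n(x)$ already implies the regular variation condition of de Haan and Resnick.

## 2. Local Dimension and the Mean Direction of the Closest Observation.

Balls $B(z,r)$ are closed and $B_r=B(0,r)$. The lower and upper local dimensions $\underline{\dim}(x)$ and $\overline{\dim}(x)$ are the lower and upper limits of $\log\mu B(x,r)/\log r$ as $r\downarrow0$.

For a Radon measure $\nu$ let $\nu_{z,r}=\nu(z+r\,\cdot)$. The set $\operatorname{Tan}(\mu,x)$ of *tangent measures* consists of the nonzero vague limits of $c_i\mu_{x,r_i}$ with $c_i>0$ and $r_i\to0$. A measure is *$k$-flat* if it is a positive multiple of Lebesgue measure on a $k$-dimensional linear subspace. We say $\mu$ is *doubling at $x$* if $\mu B(x,2r)/\mu B(x,r)$ is bounded. Growth is measured by
$$N_\nu(r)=\int(1-|y|/r)_+\,\nu(dy),\qquad \alpha_\nu(r)=\log_2\frac{N_\nu(2r)}{N_\nu(r)} .$$
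Where $N_\nu>0$, these functions are continuous and converge locally uniformly under vague convergence to $\nu$. A $k$-flat measure has $\alpha_\nu\equiv k$.

For any Radon measure $\mu$, the following hold at $\mu$-almost every $x$.

**(a)** $\liminf_{r\downarrow0}r^{-d}\mu B(x,r)>0$, and some tangent measure has $N(1)=1$ and $N(R)\le R^{d+1}$ for $R\ge1$.

**(b)** If $\nu\in\operatorname{Tan}(\mu,x)$, $z\in\operatorname{supp}\nu$ and $r>0$, then $\nu_{z,r}\in\operatorname{Tan}(\mu,x)$.

**(c)** If $\mu\{x\}=0$, then $\limsup_{r\downarrow0}\mu B(x,3r)/\mu B(x,r/3)\ge2$.

The first part of (a) is the differentiation theorem. For the second, rescale at a radius maximizing $r^{-d-1}N_{\mu_{x,1}}(r)$ on $[1/i,1]$ and let $i\to\infty$. Property (b) is due to Preiss (1987); see Mattila (1995a, Theorem 14.16). For (c), two points at which the ratio is below 2 for all $r<r_0$ must be at least $r_0$ apart. Otherwise, with $r$ equal to their distance, each large ball would contain the two disjoint small ones. So the exceptional points are countable.

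We also use Gaussian smoothing. For $\nu\ne0$ of polynomial growth let
$$U_r(z)=\int e^{-|y-z|^2/2r^2}\nu(dy),\qquad \gamma_{z,r}(dy)=U_r(z)^{-1}e^{-|y-z|^2/2r^2}\nu(dy).$$
Denote the mean of $\gamma_{z,r}$ by $m_r(z)$ and its covariance by $r^2Q_r(z)$, omitting $r$ when $r=1$. Then
$$r^2\nabla\log U_r(z)=m_r(z)-z,\qquad \nabla m_r=Q_r,\qquad r\partial_r\log U_r(z)=\operatorname{tr}Q_r(z)+\frac{|m_r(z)-z|^2}{r^2},\tag{2}$$
and by Fubini's theorem
$$U_r(z)\,(m_r(z)-z)=-\int_0^\infty\big(te^{-t^2/2r^2}\big)'\int_{B(z,t)}\theta(y-z)\,\nu(dy)\,dt.\tag{3}$$
If $\nu B_1=1$ and $\nu B_R\le KR^p$ for $R\geq1$, then with $C=C(K,p)$
$$e^{-(1+|z|)^2/2}\le U(z)\le C(1+|z|)^p,\qquad \int|y|^2\gamma_z(dy)\le C(1+|z|)^2.\tag{4}$$
The first inequality is clear. It gives $d\gamma_z/d\nu\le e^{-|y|^2/4}$ for $|y|\ge4(1+|z|)$, and splitting the integrals at this radius gives the others. Finally, with $Z$ standard normal in $\mathbb R^d$, put
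$$H(\nu)=d-E|m(Z)-Z|^2 .$$

**Theorem 1.**

*There is a constant $C_d$ with the following property. For every probability measure $\mu$ on $\mathbb R^d$ and $\mu$-almost every $x$ with $\mu\{x\}=0$, there is an integer $k=k(x)\in\{1,\dots,d\}$ such that*
$$k-C_d\,\varepsilon(x)^2\le\underline{\dim}(x)\le\overline{\dim}(x)\le k+C_d\,\varepsilon(x)^2 .$$

**Proof:**

Steps 1 and 2 transfer the dimension and the mean direction to tangent measures. Step 3 shows that these are nearly flat when $\varepsilon$ is small. Steps 4 and 5 bound $H-k$ by the square of the largest mean direction over a ball, and Step 6 bounds that mean direction by a multiple of $\varepsilon$. The argument uses compactness and gives no numerical value for $C_d$.

*Step 1. The dimension is an average of $H$.*

Let $X$ have law $\mu$ and let $W$ be an independent Brownian motion in $\mathbb R^d$. With $r=e^{-\tau}$, put $Y_\tau=X+W(r^2)$ and let $\mathcal F_\tau$ be generated by $Y_t$, $t\le\tau$. Given $\mathcal F_\tau$, the law of $X$ is $\gamma_{Y_\tau,r}$, formed from $\mu$. Hence, with $M_\tau=m_r(Y_\tau)$, the variable
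$$\xi_\tau=r^{-2}|X-M_\tau|^2-\operatorname{tr}Q_r(Y_\tau)$$
satisfies $E[\xi_\tau\mid\mathcal F_\tau]=0$.

Since $X-M_\tau=E[W(r^2)\mid\mathcal F_\tau]-W(r^2)$, its $L^4$ norm is $O(r)$. So $\xi_\tau$ is bounded in $L^2$. For $\tau'>\tau$, replacing $X$ by $M_{\tau'}$ in the term $|X-M_\tau|^2$ makes $\xi_\tau$ measurable with respect to $\mathcal F_{\tau'}$, and changes it by $O(e^{\tau-\tau'})$ in $L^2$. Thus $|E\xi_\tau\xi_{\tau'}|\le Ce^{-|\tau-\tau'|}$.

Put $f(x,\tau)=E[\xi_\tau\mid X=x]$. By Jensen's inequality the average of $f$ over $0\le\tau\le T$ has squared $L^2(\mu)$ norm $O(1/T)$. Therefore for $\mu$-almost every $x$
$$T^{-1}\int_0^Tf(x,\tau)\,d\tau\to0\quad\text{as $T\to\infty$ through the squares.}\tag{5}$$
Call $x\in\operatorname{supp}\mu$ *typical* if it is not an atom and (a), (b), (c) and (5) hold.

Suppose $x$ is typical and $\mu$ is doubling at $x$. Then (4) applies uniformly to the measures $\mu_{x,r}/\mu B(x,r)$. So $f(x,\cdot)$ is bounded, (5) holds as $T\to\infty$ without restriction, and
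$$J(\tau):=-E\log U_r(x+rZ)=-\log\mu B(x,r)+O(1).$$
Write $a=m(Z)-Z$ and $Q=Q(Z)$, both formed from $\mu_{x,r}$. Gaussian integration by parts gives $E\langle a,Z\rangle=E\operatorname{tr}Q-d$. By (2),
$$J'(\tau)=E\big[2\operatorname{tr}Q+|a|^2-d\big],\qquad f(x,\tau)=E\big[|a+Z|^2-\operatorname{tr}Q\big]=E\big[\operatorname{tr}Q+|a|^2-d\big].$$
Hence $J'(\tau)=H(\mu_{x,r})+2f(x,\tau)$. The local dimensions are therefore the lower and upper limits of $T^{-1}\int_0^TH(\mu_{x,e^{-\tau}})\,d\tau$.

By (4) and dominated convergence, each limit point of $H(\mu_{x,r})$ as $r\downarrow0$ is the value of $H$ at a tangent measure. So for each $k$ there is $\nu\in\operatorname{Tan}(\mu,x)$ with
$$\max\big(|\underline{\dim}(x)-k|,\ |\overline{\dim}(x)-k|\big)\le|H(\nu)-k|.\tag{6}$$

*Step 2. The mean direction as a Laplace transform.*

Let $R_i$ be the randomized probability integral transform of $|X_i-x|$. The $R_i$ are independent and uniform on $[0,1]$, and we may take $X_n^*$ to be the observation with least $R_i$. The function $G_x(u)=E[\theta(X_1-x);R_1\le u]$, $u\geq 0$, is 1-Lipschitz. It equals $\int_{B(x,r)}\theta(y-x)\mu(dy)$ at $u=\mu B(x,r)$, and it is linear across the gaps between such values. For $n\ge2$,
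$$E\theta_n(x)=n\int_0^1(1-u)^{n-1}dG_x(u)=n(n-1)\int_0^1(1-u)^{n-2}G_x(u)\,du.\tag{7}$$

Let $c_i\mu_{x,r_i}\to\nu\ne0$. Then $c_i\to\infty$ because $\mu\{x\}=0$. Along a subsequence $c_iG_x(\cdot/c_i)$ converges locally uniformly to a 1-Lipschitz function $G$ with $G(0)=0$, and
$$G(\nu B_r)-G(\nu\{0\})=\int_{B_r}\theta\,d\nu\qquad(r>0),\tag{8}$$
$$\Big|\lambda^2\int_0^\infty e^{-\lambda u}G(u)\,du\Big|\le\varepsilon(x)\qquad(\lambda>0).\tag{9}$$
For (9), take $n=\lfloor\lambda c_i\rfloor$ in (7) and use dominated convergence. Relation (8) holds because it is preserved whenever the measures converge vaguely and the functions converge locally uniformly. Indeed, pass to the limit on annuli with $\nu$-null boundary, let the inner radius decrease to 0, and use right continuity in $r$.

*Step 3. Approximate flatness.*

Suppose $x_j$ is typical for $\mu_j$ and the corresponding numbers $\varepsilon_j$ in (1) tend to 0. We claim that along a subsequence $\mu_j$ is doubling at $x_j$ and, for some fixed $k\in\{1,\dots,d\}$:

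**(F)** *Every $\nu_j\in\operatorname{Tan}(\mu_j,x_j)$ has 0 in its support. Every sequence of such measures, normalized by $N_{\nu_j}(1)=1$, is vaguely relatively compact and has only $k$-flat limit points.*

Let $\mathcal T$ be the set of all nonzero subsequential limits of sequences $\nu_j\in\operatorname{Tan}(\mu_j,x_j)$. It is closed under positive multiples and nonzero vague limits. By (b) it is also closed under $\nu\mapsto\nu_{z,r}$ for $z\in\operatorname{supp}\nu$, since such a $z$ is a limit of points of $\operatorname{supp}\nu_j$. By (a) it has a member of polynomial growth.

Each $\nu\in\mathcal T$ satisfies (8) with a function $G$ whose Laplace transform vanishes. So $\int_{B(z,r)}\theta(y-z)\nu(dy)=0$ for $z=0$, and therefore also for all $z\in\operatorname{supp}\nu$. Suppose $\nu$ has polynomial growth, and let $V$ be the affine hull of its support. By (3), $m_r(z)=z$ on the support. We draw two conclusions.

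First, *if $\nu B_R=o(R^p)$ with $p>0$, then $\dim V\le p$.* Translate so that $0\in\operatorname{supp}\nu$, and let $R=R(i)$ maximize $R^{-p}U_R(0)$ on $[i,\infty)$. By (2), $\operatorname{tr}Q_R(0)\le p$. Also
$$\int e^{3|y|^2/8R^2}\gamma_{0,R}(dy)=U_{2R}(0)/U_R(0)\le2^p .$$
This bounds, on the unit ball, the third derivatives of the cumulant generating function of $y/R$ under $\gamma_{0,R}$. So for fixed $z\in\operatorname{supp}\nu$,
$$z=m_R(z)=Q_R(0)z+O(|z|^2/R).$$
A limit point of $Q_{R(i)}(0)$ is nonnegative definite, has trace at most $p$ and is the identity on $V$. Hence $\dim V\le p$.

Second, *either $\nu$ is a multiple of Lebesgue measure on $V$, or $\mathcal T$ has a member of polynomial growth supported in a subspace of smaller dimension.* If $m(z)=z$ throughout $V$, then $U$ is constant on $V$, and taking Fourier transforms gives the first alternative. Otherwise some component of $m(z)-z$ is a nonzero analytic function on $V$ which vanishes on $\operatorname{supp}\nu$. Among its partial derivatives along $V$, choose one of least order which is nonzero at some $z_0\in\operatorname{supp}\nu$. A derivative of order one less vanishes on the support and has nonzero gradient at $z_0$. So near $z_0$ the support lies in a smooth hypersurface of $V$. Applying (a) to $\nu$ at a suitable point near $z_0$ gives the second alternative.

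Let $k\geq0$ be the least value of $\dim V$ among members of $\mathcal T$ of polynomial growth, attained by $\nu^*$. Every minimizer is a multiple of Lebesgue measure on its $V$. Moreover $0\in V$, because $\int_{B_r}\theta\,d\nu=0$ for all $r$. Thus $\nu^*$ is $k$-flat, and
$$\text{every }\nu\in\mathcal T\text{ with }\nu B_R=O(R^{k+1/2})\text{ is $k$-flat.}\tag{10}$$

Pass to a subsequence along which tangent measures $\nu_j^*$ converge to $\nu^*$. There are $M_j\to\infty$ with $\alpha_{\nu_j^*}<k+\frac14$ on $[1/M_j,1]$. Write $\alpha_j$ for the function $\alpha$ of $\mu_j$ centred at $x_j$. We show that for large $j$
$$\limsup_{r\downarrow0}\alpha_j(r)\le k+\tfrac12.\tag{11}$$

Fix a large $j$ for which this fails. Let $r_i\to0$ be radii producing $\nu_j^*$, and let $\rho_i$ be the largest $r\le r_i$ with $\alpha_j(r)\ge k+\frac12$. For large $i$ we have $\rho_i\le r_i/M_j$, $\alpha_j(\rho_i)=k+\frac12$, and $\alpha_j\le k+\frac12$ on $[\rho_i,r_i]$.

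Rescale $\mu_j$ about $x_j$ by $\rho_i$ and normalize by $N(1)=1$. Along a subsequence these measures are locally bounded. This follows from the bound on $\alpha_j$ if $r_i/\rho_i\to\infty$, and from that bound together with the convergence at the radii $r_i$ if $r_i/\rho_i$ stays bounded. We obtain a tangent measure with $N(1)=1$, $\alpha(1)=k+\frac12$ and $\alpha\le k+\frac12$ on $[1,M_j]$. If this happened for infinitely many $j$, a limit of these measures would contradict (10). So (11) holds.

By (11), $\mu_j$ is doubling at $x_j$ and its tangent measures there satisfy $N(2r)\le2^{k+1/2}N(r)$ for all $r$. Together with (10) this gives (F). Finally, doubling and (c) provide tangent measures with $\nu_jB_3\ge2\nu_jB_{1/4}$. After normalization these cannot converge to a point mass at 0, so $k\ge1$.

*Step 4. The shape of the support.*

In Steps 4 to 6 we keep the subsequence of Step 3 and take arbitrary $\nu_j\in\operatorname{Tan}(\mu_j,x_j)$, with supports $S_j$. By (b), property (F) applies about any centres in $S_j$ and at any radii. In particular
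$$b_j:=\sup_{z\in S_j,\ r>0}\frac{1}{\nu_jB(z,r)}\Big|\int_{B(z,r)}\theta(y-z)\,\nu_j(dy)\Big|\to0 .$$
Let $A_j\ge b_j$ be positive numbers tending to 0. We drop the index $j$. Estimates hold for large $j$, the constants $c,C$ depend only on $d$, and $o(1)$ refers to $j\to\infty$, uniformly in centres and radii.

By (F), $\nu B(z,2r)/\nu B(z,r)=2^k+o(1)$ for $z\in S$. Hence
$$c\,t^{k-1/4}\le\frac{\nu B(z,tr)}{\nu B(z,r)}\le C\,t^{k+1/4}\qquad(z\in S,\ t\ge1).\tag{12}$$
It follows that $\nu$ has no atoms, and that $\int e^{|y-z|^2/4r^2}\gamma_{z,r}(dy)\le C$ whenever $\operatorname{dist}(z,S)\le r$. By (3) and (12),
$$|m_r(z)-z|\le CAr\qquad(z\in S).\tag{13}$$

For $z\in S$ let $P_{z,r}$ be an orthogonal projection of rank $k$ minimizing
$$\sup\{|P^\perp(y-z)|/r:\ y\in S\cap B(z,r)\},\qquad P^\perp=I-P .$$
Let $\beta$ be the supremum of these minima over $z$ and $r$. By (F) and (12), $S\cap B(z,r)$ is within Hausdorff distance $o(1)r$ of a $k$-dimensional disc with centre $z$ and radius $r$. So $\beta=o(1)$, and the disc may be taken parallel to the range of $P_{z,r}$.

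In particular $S\cap B(z,r)$ contains $k$ points $y_i$ for which the vectors $(y_i-z)/r$ are nearly orthonormal. Testing on these gives $\|P_{z,r}-P_{z',r'}\|\le C\beta$ whenever $z,z'\in S$, $B(z,r)\subset B(z',r')$ and $r'\le2r$. Put $P=P_{0,1}$ and let $L$ be its range. Join $B(w,t)$ to $B_1$ by a chain of such balls passing through $B(w,R)$ and $B_{2R}$, where $R=\max(1,t,|w|)$. This gives, for $w\in S$,
$$\|P_{w,t}-P\|\le C\beta\Lambda(w,t),\qquad\Lambda(w,t)=1+|\log t|+\log(1+|w|),\tag{14}$$
and hence
$$|P^\perp(y-w)|\le C\beta\,t\,\Lambda(w,t)\qquad(y,w\in S,\ t=|y-w|).\tag{15}$$

We next show that $\beta\le CA$. By (15), $|P^\perp y|\le C\beta(1+|y|^2)$ on $S$. The entries of $Q$ and $\nabla Q$ are second and third central moments of $\gamma_z$, so $P^\perp Q$ and its first derivatives are $O(\beta)$ on $B_1$. For $y\in S\cap B_t$ with $t\le1$, (13) and Taylor's formula give
$$P^\perp y=P^\perp(m(y)-m(0))+O(A)=P^\perp Q(0)y+O(A+\beta t^2).$$
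The map $P^\perp(I-Q(0))$ takes values in $L^\perp$ and is within $o(1)$ of the identity there. Its kernel therefore has dimension $k$, and $y$ lies within $C(A+\beta t^2)$ of that kernel. Any ball centred on $S$ can be translated and rescaled to $B_t$, so $\beta\le C(A/t+\beta t)$. A small fixed $t$ gives $\beta\le CA$. From now on we use (14) and (15) with $A$ in place of $\beta$.

The projection of $S$ on $L$ has at most very small holes:
$$\text{if }v\in L,\ |v|\le1/A,\text{ then some }w\in S\text{ has }|w|\le2|v|\text{ and }|Pw-v|\le A^3.\tag{16}$$
To see this, start with $w_0=0$ and put $h_i=|Pw_i-v|$. As long as $A^3<h_i\le 1/A$ and $|w_i|\le 2/A$, (14) gives $\|P_{w_i,h_i}-P\|\le CA\log(1/A)=o(1)$. So there is $w_{i+1}\in S\cap B(w_i,h_i)$ within $h_i/2$ of $w_i+(v-Pw_i)$. Then $h_{i+1}\le h_i/2$ and $|w_{i+1}|\le h_0+\dots+h_i\le2|v|$. After finitely many steps $h_i\le A^3$.

*Step 5. The quadratic estimate.*

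Gaussian integration by parts gives $E\langle m(Z)-Z,P^\perp Z\rangle=E\operatorname{tr}(P^\perp Q(Z))-(d-k)$. Expanding the square of $m(Z)-PZ=(m(Z)-Z)+P^\perp Z$, we obtain the identity
$$H(\nu)-k=2E\operatorname{tr}\big(P^\perp Q(Z)\big)-E|m(Z)-PZ|^2.\tag{17}$$
We show that both terms are $O(A^2)$.

Let $|z|\le A^{-1/4}$ and put $\kappa=A(1+|z|)^2=o(1)$. Take $w$ from (16) with $v=Pz$. For $y\in S$ and $t=|y-w|$, (15) gives
$$|w-Pz|\le C\kappa,\qquad|P^\perp(y-w)|\le CA(1+|z|)(1+t^2).$$
The measure $\gamma_z$ is proportional to $e^{\ell}\gamma_w$, where
$$\ell(y)=\langle y-w,z-w\rangle=\langle P^\perp(y-w),z\rangle+\langle y-w,Pz-w\rangle=O\big(\kappa(1+t^2)\big).$$
Since $\int e^{t^2/4}d\gamma_w\le C$, it follows that $|d\gamma_z/d\gamma_w-1|\le C\kappa e^{t^2/8}$. With (13) this yields
$$m(z)=m(w)+O(\kappa)=Pz+O(\kappa),\qquad \operatorname{tr}\big(P^\perp Q(z)\big)\le\int|P^\perp(y-w)|^2\gamma_z(dy)\le C\kappa^2 .$$
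By (4), the event $|Z|>A^{-1/4}$ contributes $O(A^2)$ to (17). Therefore
$$|H(\nu_j)-k|\le CA_j^2.\tag{18}$$

*Step 6. The Tauberian estimate $b_j=O(\varepsilon_j)$.*

We first show that a thin annulus contributes only a small multiple of $A$ to the mean direction. Normalize by $\nu B_1=1$. Let $\sigma$ be the image under $P$ of the restriction of $\nu$ to $B_{1/A}$. Let $q_s$ be the convolution of $\sigma$ with the centred normal density on $L$ of covariance $s^2I$. We claim that
$$q_s(v)\le Cs^{-1/4},\qquad|\nabla q_s(v)|\le CAs^{-3/2}\qquad(v\in L,\ |v|\le4,\ A^2\le s\le1).\tag{19}$$

Take $w$ from (16). By (12), $\nu B(w,s)\le Cs^{k-1/4}$. For $y\in S\cap B_{1/A}$ and $t=|y-w|$, write $Py-v=(y-w)+\eta$. By (15), $|\eta|\le A^3+CAt(1+|\log t|)$. As $t\le2/A$ and $s\ge A^2$, this implies
$$|\eta|\le s+t/2,\qquad|\eta|/s\le CA(1+|\log s|)(1+t^2/s^2).$$
The first of these, with (12), proves the bound on $q_s$. For $K(\zeta)=\zeta e^{-|\zeta|^2/2}$, the two together give
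$$\Big|K\Big(\frac{Py-v}s\Big)-K\Big(\frac{y-w}s\Big)\Big|\le CA(1+|\log s|)\,e^{-ct^2/s^2}.$$
By (12) and (13), $\int K((y-w)/s)\,\nu(dy)$ is $O(A\,\nu B(w,s))$. By (12), so is the part of this integral outside $B_{1/A}$. Hence $s|\nabla q_s(v)|\le CA(1+|\log s|)s^{-1/4}$, which proves (19).

Integrating $q_s$ over a shell of twice the width, we obtain
$$\sigma\{v:\ \big||v|-\rho\big|\le s\}\le Cs^{3/4}\qquad(1\le\rho\le2,\ A^2\le s\le1).\tag{20}$$
By (15), the points $y\in S$ with $1\le|y|\le1/A$ satisfy $|Py|=(1+o(1))|y|$. Those with $1\le|y|\le3$ satisfy
$$0\le|y|-|Py|\le CA^2,\qquad|\theta(y)-\theta(Py)|\le CA.\tag{21}$$
In particular the unit sphere has $\nu$-measure $O(A^{3/2})$. The same argument applies to every rescaling of $\nu$, so
$$\nu(\partial B_r)\le CA^{3/2}\,\nu B_r\qquad(r>0).\tag{22}$$

Fix $0<h<1$. For $1\le r\le1+h$ let $\varphi(y)=\theta(y)\mathbf 1\{1<|y|\le r\}$. We estimate $\int\varphi\,d\nu$ in four stages.

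(i) By (20) and (21), $|\int\varphi\,d\nu-\int\varphi\,d\sigma|\le CAh^{3/4}+CA^{3/2}$.

(ii) Gaussian smoothing on $L$ at scale $A^2$ changes $\varphi$ by $O(A^2)$, except within $A^{3/2}$ of the two bounding spheres. That exceptional set has $\sigma$-measure $O(A^{9/8})$ by (20). We have $\sigma B_3\le C$, while outside $B_3$ the change is $O(e^{-1/A})$ and the mass is $O(A^{-k-1})$. So $|\int\varphi\,d\sigma-\int_L\varphi\,q_{A^2}|=o(A)$.

(iii) We have $\partial_sq_s=s\Delta q_s$. On $L$ the function $\varphi$ is supported in $B_2$, and its distributional gradient has total mass at most $C$. Integration by parts and (19) give
$$\Big|\int_L\varphi\,(q_{\sqrt h}-q_{A^2})\Big|\le C\int_0^{\sqrt h}s\cdot As^{-3/2}\,ds\le CAh^{1/4}.$$

(iv) Since $\varphi$ is odd, $|\int_L\varphi\,q_{\sqrt h}|=|\int_L\varphi\,(q_{\sqrt h}-q_{\sqrt h}(0))|\le Ch\cdot Ah^{-3/4}$.

Adding these estimates,
$$\Big|\int_{B_r\setminus B_1}\theta\,d\nu\Big|\le CAh^{1/4}+o(A)\qquad(1\le r\le1+h).\tag{23}$$

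Now suppose that $b_j>0$ and $\varepsilon_j/b_j\to0$ along a subsequence, and take $A_j=b_j$. By (b) we may recentre and rescale $\nu$, without changing $b_j$, so that $\nu B_1=1$ and $|\int_{B_1}\theta\,d\nu|\ge A/2$. Let $G$ satisfy (8) and (9) for this tangent measure. Then $|G(1)|\ge A/2$.

Every $u>0$ lies between $\nu B_r-\nu(\partial B_r)$ and $\nu B_r$ for some $r>0$. Since $G$ is 1-Lipschitz, (22) gives $|G(u)|\le2Au$. Choose $h$ so that $Ch^{1/4}\le1/8$ in (23). As $\nu B_{1+h}\to(1+h)^k$, (22) and (23) give
$$|G(u)-G(1)|\le A/4\qquad(1\le u\le1+h/2).$$
Let $F$ be a weak-* limit point of the functions $G(u)/(Au)$ in $L^\infty(0,\infty)$. By (9), $\int_0^\infty e^{-\lambda u}uF(u)\,du=0$ for all $\lambda>0$, so $F=0$. But the last display gives $|\int_1^{1+h/2}uF(u)\,du|\ge h/8$. This contradiction proves $b_j=O(\varepsilon_j)$.

*Step 7. Conclusion.*

For a typical point let $\delta$ be the minimum over $k\in\{1,\dots,d\}$ of the left side of (6). By (a), $\delta\le d$. If the theorem were false, there would be measures $\mu_j$ and typical points $x_j$ with $\delta_j>j\varepsilon_j^2$. Then $\varepsilon_j\to0$, and Step 3 provides a subsequence and an integer $k$. Since $\mu_j$ is doubling at $x_j$, (6) gives tangent measures with $\delta_j\le|H(\nu_j)-k|$.

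Put $A_j=\max(b_j,(\delta_j/j)^{1/2})$. Step 6 shows that $A_j^2=O(\delta_j/j)$. Then (18) gives $\delta_j=O(\delta_j/j)$, which is impossible because $\delta_j>0$. ∎

**Remark**

Step 6 cannot be replaced by a Tauberian theorem at a single point. The 1-Lipschitz function $G(u)=u^{1+iT}/(1+iT)$, with values in $\mathbb C=\mathbb R^2$, has $|G(u)|/u\sim1/T$ as $T\to\infty$. Yet the left side of (9) equals $|\Gamma(1+iT)|$, which is exponentially small in $T$. The linear estimate holds because (9) is available about every point of the support.

In the following examples $t>0$ is small. We use the fact that, by (7), $\varepsilon(x)$ is at most the upper limit as $r\downarrow0$ of $|\int_{B(x,r)}\theta(y-x)\mu(dy)|/\mu B(x,r)$.

**Example**

Let $\mu$ be the Riesz product on $[0,1]$, the weak limit of the densities $p_n(y)=\prod_{i=0}^{n-1}(1+t\cos2\pi3^iy)$ (cf. Peyrière, 1975). Let $F$ be the distribution function of its periodic extension, with $F(0)=0$. Integrating the Fourier series gives $|F(y)-y|\le C\sum_it(1+t)^i3^{-i}\le Ct$. Moreover $\mu(dy)=p_n(y)3^{-n}dF(3^ny)$ and $|(\log p_n)'|\le Ct3^n$.

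So for $0<x<1$, large $n$ and $3^{-n-1}<r\le3^{-n}$, both $\mu(x,x+r]$ and $\mu[x-r,x)$ equal $(1+O(t))\,r\,p_n(x)$. Hence $\varepsilon(x)\le Ct$.

The Fourier coefficients satisfy $\hat\mu(3m)=\hat\mu(m)$ and, for large $n$, $\hat\mu(l+3^nm)=\hat\mu(l)\hat\mu(m)$. Thus $\mu$ is invariant and ergodic for $y\mapsto3y \bmod 1$. By the ergodic theorem the local dimension is, almost everywhere,
$$1-\frac1{\log3}\int\log(1+t\cos2\pi y)\,\mu(dy)=1-\frac{t^2}{4\log3}+O(t^3),$$
where we used $\hat\mu(1)=t/2$ and $\hat\mu(2)=t^2/4$. So the lower bound in Theorem 1 has the right order.

**Example**

Consider the von Koch curve in $\mathbb R^2$ whose generator has four sides of length $\ell=(2+2\cos t)^{-1}$, at angles $0,t,-t,0$. Let $g_n$ be the $n$-th polygon, parametrized by $[0,1]$ at constant speed $(4\ell)^n$, and let $g=\lim g_n$. Let $\mu$ be the image of Lebesgue measure under $g$, and define $D$ by $4\ell^D=1$.

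Adjacent sides of $g_n$ differ in direction by at most $2t$, and $|g-g_n|\le Ct\ell^n$. Hence for $s,s+u\in[0,1]$ and $4^{-n-1}<|u|\le4^{-n}$,
$$g(s+u)-g(s)=\operatorname{sgn}(u)\,|u|^{1/D}\big(e_n(s)+O(t)\big),$$
where $e_n(s)$ is the unit direction of a side of $g_n$ containing the parameter $s$.

For $0<s<1$ and small $r$, the set of $u$ with $g(s+u)\in B(g(s),r)$ therefore lies between the two intervals $|u|\le(1\mp Ct)r^D$. The directions belonging to $u$ and $-u$ cancel up to $O(t)$. So $\varepsilon(g(s))\le Ct$, while the local dimension is
$$D=1+\frac{t^2}{4\log4}+O(t^4).$$
The upper bound in Theorem 1 thus has the right order as well.

## 3. Limit Distributions

Regular variation at $x$ makes the tangent measure unique up to a factor. Unique tangent measures are almost everywhere flat, as Mattila and Preiss observed (see Mattila, 2005). We now reach that conclusion from a hypothesis on the direction only. Let $\omega_k$ be the volume of the unit ball of $\mathbb R^k$.

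**Theorem 2.**

*Let $\mu$ be a probability measure on $\mathbb R^d$. The following hold at $\mu$-almost every $x$ with $\mu\{x\}=0$.*

*If $E\theta_n(x)$ converges, then its limit is 0 and $r\mapsto\mu B(x,r)$ is regularly varying at 0 with an index $k\in\{1,\dots,d\}$.*

*Moreover, these three statements are equivalent:*

*(i) the mean and the covariance matrix of $\theta_n(x)$ converge;*

*(ii) $\theta_n(x)$ converges in distribution;*

*(iii) there are $c_n>0$ such that $(X_n^*-x)/c_n$ converges in distribution to a finite vector $Y$ with $|Y|$ nondegenerate.*

*In that case $c_n$ can be chosen so that $Y$ has density $\omega_k^{-1}e^{-|y|^k}$ on a $k$-dimensional subspace.*

**Proof:**

Suppose $E\theta_n(x)\to a$. As in Step 2, every limit point $G$ of $cG_x(\cdot/c)$ as $c\to\infty$ satisfies $\lambda^2\int_0^\infty e^{-\lambda u}G(u)\,du=a$ for all $\lambda>0$. So $G(u)=au$, and hence
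$$\frac1{\mu B(x,r)}\int_{B(x,r)}\theta(y-x)\,\mu(dy)\to a\qquad(r\downarrow0).\tag{24}$$

Suppose the limit in (24) exists and is nonzero on a set of positive measure. Then there are a unit vector $v$, a number $\eta\in(0,1)$ and a Borel set $\Sigma$ of positive measure such that
$$\int_{B(y,h)}\langle\theta(y'-y),v\rangle\,\mu(dy')\ge\eta\,\mu B(y,h)\qquad(y\in\Sigma,\ h<\eta).$$
Take a $\mu$-density point $x$ of $\Sigma$ at which (a) holds. By (a) there are arbitrarily small $r$ with $\mu B(x,3r)\le3^{d+1}p$, where $p=\mu B(x,r)$. For such $r$ and a positive integer $M$, put $h=r/M$ and
$$J_i=\int_{B(x,r+ih)}\mu B(y,h)\,\mu(dy),\qquad0\le i\le M .$$
Then $J_M\le Cp^2$. Partitioning $B(x,r)$ into $O(M^d)$ sets of diameter at most $h$ and applying the Cauchy–Schwarz inequality gives $J_0\ge cM^{-d}p^2$. So if $M$ is large, depending only on $d$ and $\eta$, there is $i<M$ with $J_{i+1}\le(1+\eta/2)J_i$.

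Integrate $\langle\theta(y'-y),v\rangle$ with respect to $\mu\times\mu$ over $y\in B(x,r+(i+1)h)$ and $y'\in B(y,h)$. The pairs with both points in $B(x,r+(i+1)h)$ cancel by antisymmetry. The other pairs have $y\notin B(x,r+ih)$. So the integral is at most $J_{i+1}-J_i\le\eta J_i/2$. But since $x$ is a density point of $\Sigma$, it is at least $\eta J_{i+1}-o(p^2)$ as $r\to0$. This contradicts $J_i\geq cM^{-d}p^2$.

Thus $\varepsilon(x)=0$ at almost every non-atom where $E\theta_n(x)$ converges. At a typical such point, apply Step 3 to the constant sequence $(\mu,x)$. It shows that $\mu$ is doubling at $x$ and that all its tangent measures there are $k$-flat, for a single $k\ge1$. Consequently $\mu B(x,tr)/\mu B(x,r)\to t^k$ for each $t>0$, which is the first assertion.

Now assume (i). The argument for (24) also applies with $\theta\theta^{\mathsf T}$ in place of $\theta$. So the average of $\theta\theta^{\mathsf T}$ over $B_1$ is the same for all tangent measures. For Lebesgue measure on a $k$-dimensional subspace $V$, this average is $k^{-1}$ times the projection on $V$. Hence only one $V$ occurs.

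By regular variation we can choose $c_n\to0$ with $n\mu B(x,c_n)\to1$. Then $n\mu_{x,c_n}$ converges vaguely to $\omega_k^{-1}$ times Lebesgue measure on $V$. This is the regular variation condition of de Haan and Resnick (1979). Their Theorem 1 gives (iii), with $\Pr[|Y|>r]=e^{-r^k}$ and with $\theta(Y)$ independent of $|Y|$ and uniform on the unit sphere of $V$. That is the stated density.

By the same theorem, (iii) implies $Y\ne0$ almost surely, so (ii) follows by continuous mapping. Finally (ii) implies (i) because $\theta_n(x)$ is bounded. ∎

**Remark**

Suppose $\mu$ has a non-integer local dimension $D$ almost everywhere. Then at almost every $x$ the sequence $E\theta_n(x)$ fails to converge, and the upper limit of its length is at least $(\operatorname{dist}(D,\mathbb Z)/C_d)^{1/2}$.

## Acknowledgement.

Several devices are adapted from earlier work. In Step 3, the expansion at large radii comes from Mattila and Preiss (1995); compare Jaye, Nazarov and Tolsa (2018, Section 4). The use of analyticity follows these papers and Kirchheim and Preiss (2002), and the choice of a last bad scale is the connectedness argument of Preiss (1987). Step 1 is a Gaussian version of local entropy averages (Hochman and Shmerkin, 2012). It rests on the relation between information and estimation error of Guo, Shamai and Verdú (2005); see Venkat and Weissman (2012) for pointwise forms and Wu and Verdú (2011) for the link with dimension. The integration by parts in (17) is that of Stein (1981).
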